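# Hiding Household Habits in Proactive Fault-Tolerant Aggregation: A Cube-Root Law for the Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Private aggregation protocols for smart metering protect a household's reading in one time slot. They leave exposed its habits, which an aggregator can learn by averaging over many slots. We study $(\epsilon,\delta)$-differential privacy for the habit itself, meaning the probability law of the whole stream of readings. Habits are periodic hidden Markov processes with a known period and a known bound on the mixing time. Without failures, we construct data-independent additive noise that protects all such habits over an infinite horizon. Its variance grows neither with time nor with the number $N$ of meters. When each report is lost independently with probability $p\le 1/2$ and faults are handled proactively, we show that the optimal root mean square error is of order $p^{1/3}\sqrt N$, up to a factor $O(\log(1/\delta))$. This holds for fixed period, mixing time and $\epsilon\le1$, for $\delta\le p^{1/3}/5$, and for horizons from about $Np^{-1/3}$ to $\exp(p^{2/3}N)$. The model assumes independent households, a trusted data-independent setup, and one reliably delivered period. The lower bound applies to every one-way protocol, whatever its bandwidth and setup.**

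## I. Introduction and Related Work

Demand response requires the total load of many households in real time. The readings behind this total show when a family gets up, how much it cooks, and how often the house is empty. These are *habits*. They persist for years, and the meter samples them again in every time slot.

Private aggregation protocols [1], [3], [14], [17] combine masking with noise to give differential privacy (DP) [4] in each slot. They must also survive lost reports. A *reactive* protocol [1] repairs a loss by further communication. A *proactive* protocol [3], [17] supplies the recovery information in advance, so that reporting is one-way. Won, Ma, Yau and Rao [17] do so with *future ciphertexts*, which the aggregator substitutes for missing reports. If each of $N$ reports is lost with probability $p$, their mean square error (MSE) for the survivors' total is $O(1+pN)$ at fixed $\epsilon$.

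Per-slot privacy does not protect habits. As observed in [17], a report minus its future ciphertext equals the reading plus fresh Laplace noise. Averaging these differences over many days recovers each household's mean daily profile to any precision. Protecting the whole stream by composition [5] multiplies the MSE by the horizon $T$, and polynomial growth in $T$ is unavoidable for arbitrary streams [2]. One could instead publish a private mean profile and nothing else. That has MSE of order $N$, because it ignores the fluctuations that demand response is meant to follow.

In this paper, our **main contribution** is to determine how accurately a proactive protocol can track the load while protecting habits. We model habits as periodic hidden Markov processes. In the summary below, their period and mixing time are fixed, and so is $\epsilon\le1$. Sec. III gives the full model, which includes a trusted setup.

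- Without failures, all habits can be protected forever with MSE $O(\log(1/\delta))$ (Theorem 1). The noise is additive and needs no knowledge of the readings or of the habit.
- With failures, a protocol based on correlated future ciphertexts has MSE $O((1+p^{2/3}N)\log^2(1/\delta)+\log T)$ (Theorem 2).
- Every proactive protocol has MSE $\Omega(p^{2/3}N)$, provided $\delta\le p^{1/3}/5$ and it runs for $Np^{-1/3}$ slots beyond the first period (Theorem 4).

Thus one expected failure per slot raises the root mean square error (RMSE) to about $N^{1/6}$. Under per-slot privacy, the same failure rate costs a constant factor. Table I summarizes the comparison.

**TABLE I: One-way aggregation protocols.** Factors depending on $\epsilon$, $\delta$, the period and the mixing time are omitted. The first two rows estimate the survivors' total.

| Scheme | What is protected | Fault-tolerant? | MSE |
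|---|---|---|---|
| [17] | One reading | Yes | $O(1+pN)$ |
| [17] with composition | Any stream of $T$ readings | Yes | $O(T(1+pN))$ |
| Theorem 1 | The habit, forever | No | $O(1)$ |
| Theorem 2 | The habit, for $T$ slots | Yes | $O(1+p^{2/3}N+\log T)$ |
| Any protocol (Theorem 4) | The habit, for long $T$ | Yes | $\Omega(p^{2/3}N)$ |

Our **other contributions** concern the noise. We add Laplace noise once to every joint cumulant of the stream, and show that an actual noise process can carry this perturbation. For independent, identically distributed (i.i.d.) readings and small $\epsilon,\delta$, its variance has the optimal order among data-independent additive noises (Theorem 3).

Treating a distribution as the secret is not new. Our definition is an instance of Pufferfish privacy [10], close to profile-based and distribution privacy [8], [9]. Randomizing once to resist averaging appears in RAPPOR [6]. Three works come closest to Theorem 1.

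- Takbiri *et al.* [15] draw a noise level once per user and also anonymize the users. This gives asymptotically perfect privacy for i.i.d. finite-alphabet data, but fails for Markov chains under unlimited observation.
- Parker, Hale and Barooah [13] protect the power spectral density of a load at a cost independent of its duration. Their guarantee concerns second-order statistics.
- Nekouei *et al.* [12] make the data follow a randomly chosen model. Their filter is nonlinear, must know the true model from a finite list, and bounds mutual information.

None of these treats lost reports. Vithana *et al.* [16] optimize correlated Gaussian noise under dropouts for a single release. Among our tools, the failure of cancellation for convolutions with band-limited laws is classical [7, Ch. XV]. Lemmas 2 and 4 are one-dimensional arguments in the style of cluster expansions [11]. Theorem 4 uses a correlation test, as fingerprinting attacks do [2].

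## II. Preliminaries

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. From here on, constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

### A. Differential privacy

**Definition 1.** *Two laws $P,P'$ are* $(\epsilon,\delta)$-close *if $P(S)\le e^\epsilon P'(S)+\delta$ and $P'(S)\le e^\epsilon P(S)+\delta$ for all events $S$.*

Closeness is preserved by post-processing, and the parameters add over independently randomized releases. We also use two standard facts.

**Laplace mechanism [4].** Add independent $Lap(\sigma_j)$ noise to the coordinates of vectors $h$ and $h'$. If $\sum_j|h_j-h'_j|/\sigma_j\le\epsilon$, the results are $(\epsilon,0)$-close. Countably many coordinates are allowed, since closeness extends from cylinder events to all events.

**Exceptional events.** If two $(\epsilon,0)$-close laws are each changed by at most $\delta/4$ in total variation, the results are $(\epsilon,\delta)$-close. This is because $1+e^\epsilon\le4$.

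### B. Power series weighted by age

Let $A=\sum_\alpha A_\alpha u^\alpha$ be a real power series in $u_1,\dots,u_t$, with one variable per slot. The *age* $\ell(\alpha)$ of a monomial is $t$ minus the earliest slot occurring in it. The constant monomial has age $0$. For $r>0$ and $\omega\ge1$, define
$$\|A\|_{r,\omega}=\sum_\alpha |A_\alpha|\,r^{|\alpha|}\,\omega^{\ell(\alpha)} .$$
A series indexed by slot $t$ is measured at slot $t$. For two families of variables we use a pair of radii, and the age refers to the earliest slot in either family.

These norms are complete and submultiplicative. We may therefore take exponentials, and also logarithms and inverses near $1$, by the usual series. If all terms of $A$ have degree at least two, then $\|A\|_{\zeta r,\omega}\le\zeta^2\|A\|_{r,\omega}$ for $\zeta\le1$.

### C. A band-limited carrier

Laplace and Gaussian noise cannot hide a habit, even with a secret location and scale. Suppose that, given some secret, the noise is i.i.d. and infinitely divisible. Its characteristic function then has no real zero. An infinite stream reveals the characteristic function of the noisy reading. This function vanishes at $\pi$ for fair $0/1$ readings and does not vanish for constant readings. We therefore start from a different density.

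**Lemma 1.** *For each $r>0$ there is an even, positive, smooth probability density $F_r$ with variance $O(r^{-2})$ such that $|F_r^{(k)}|\le r^kF_r$ for all $k\ge0$.*

*Proof:* Write $\operatorname{sinc}z=\frac12\int_{-1}^1e^{iuz}du$. Differentiating and integrating by parts gives $|\operatorname{sinc}^{(k)}z|\le\min(1,2/|z|)$. Put
$$F(z)=\operatorname{sinc}^4(z-\pi/4)+\operatorname{sinc}^4(z+\pi/4).$$
Since $\sin^4+\cos^4\ge1/2$, we have $F(z)\ge\frac12(1+|z|)^{-4}$. Leibniz's rule gives $|F^{(k)}(z)|\le2\cdot4^{k+4}(1+|z|)^{-4}$. Hence $|F^{(k)}|\le4^{6k}F$ for $k\ge1$. Take $F_r(z)$ proportional to $F(rz/4^6)$. ■

For $z\in\mathbb R^t$ we write $F_r(z)=\prod_sF_r(z_s)$. A series acts on a smooth function by
$$A\star f=\sum_\alpha A_\alpha(-\partial)^\alpha f .$$
For series of finite $\|\cdot\|_{r,1}$ norm, Lemma 1 justifies termwise differentiation and integration. This gives three properties.

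**(P1)** $A\star(A'\star F_r)=(AA')\star F_r$, and $\int A\star F_r=A(0)$.

**(P2)** Suppose $W$ has density $A\star F_r$, and $X$ is bounded and independent of $W$. Then $W+X$ has density $(M_XA)\star F_r$, where $M_X(u)=\mathbb E e^{u\cdot X}$. To see this, expand $(A\star F_r)(z-X)$ in its Taylor series and take expectations.

**(P3)** Suppose $W$ has density $A\star F_r$ and $A$ has no linear terms. Then $\mathbb EW_s=0$, and $\mathbb EW_s^2$ is the variance of $F_r$ plus twice the coefficient of $u_s^2$ in $A$. This follows by integration by parts.

The same properties hold when two families of coordinates have carriers of different radii.

## III. System Model and Problem Definition

### A. Problem definition

There are $N$ meters and one aggregator. Meter $i$ reads $x_{i,t}\in[0,1]$ in slot $t\le T$. The aggregator outputs an estimate $y_t$ of the total $s_t=\sum_ix_{i,t}$, which includes the meters whose reports were lost.

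**Definition 2. (Habit)** *A* habit *with period $d$ and mixing time $\tau$ (positive integers) is the law of a process $x_t=\varphi_t(\xi_t)\in[0,1]$, $t\ge1$, with the following properties.*

1. *The law of $(x_t)$ is invariant under a shift by $d$ slots.*
2. *The process $(\xi_t)$ is a Markov chain on a standard Borel space.*
3. *For every $t$ and every value of $\xi_t$, the conditional law of $\xi_{t+\tau}$ is within total variation $1/4$ of its unconditional law.*

Only $d$ and $\tau$ are public. The hidden states, transitions and output maps are otherwise arbitrary, and the meter need not know them. Every i.i.d. law on $[0,1]$ is a habit for all $d$ and $\tau$.

### B. Trust model

A trusted setup, independent of the readings, gives a string to each meter and to the aggregator, as in [3], [14]. The strings may be arbitrarily correlated. The aggregator is curious. Its *view* consists of its own string and all reports, since privacy must not depend on reports being lost.

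**Definition 3. (Habit privacy)** *A protocol is* $(\epsilon,\delta)$-habit private *if the following holds for every meter $i$ and all fixed streams of readings of the other meters. The laws of the view under any two habits of meter $i$ are $(\epsilon,\delta)$-close.*

The adversary may thus know every reading of every other household. Our protocols stay private if it also holds the strings of all the other meters. Our lower bounds use no collusion.

### C. Network model

A protocol is *proactive* if each report is a function of the sender's string and its readings so far. The output $y_t$ is a function of the aggregator's string and the reports received so far. Random coins and future ciphertexts are counted as parts of the strings.

The reports of the first $d$ slots are all delivered. Each later report is lost independently with probability $p\in(0,1/2]$. The *MSE* is the supremum of $\mathbb E(y_t-s_t)^2$ over slots $t>d$ and over independent households with arbitrary habits.

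## IV. Protocol Description and Analysis

We use the parameters
$$\rho=2^{1/(8\tau)},\qquad R=\frac1{50\tau},\qquad \nu=\frac R{60\tau},\qquad \lambda=\frac1{300\tau},\qquad \Lambda=\frac{15d}{\epsilon}\ln\frac{32d}{\delta}.$$

### A. The sensitivity of a habit

Fix a habit. Let $\mu_t=\mathbb Ex_t$ and $M_t=\mathbb E\exp\big(\sum_{s\le t}u_sx_s\big)$, with $M_0=1$. Define the formal series $h_t$ by
$$\log M_t-\log M_{t-1}=\mu_tu_t+h_t .$$
The centered readings up to slot $T$ have moment generating function $\exp(\sum_{t\le T}h_t)$.

Every monomial of $h_t$ has the form $u_t^{\alpha_0}u_{t-1}^{\alpha_1}\cdots$ with $\alpha_0\ge1$ and $|\alpha|\ge2$. We call such an $\alpha$ a *pattern*. Its coefficient is a normalized joint cumulant, which depends only on $\alpha$ and on the phase $t\bmod d$.

So $h$ is an *array* indexed by phases and patterns. Any array $\eta$ defines series $\eta_t$ in the same way, using the patterns of age less than $t$. We put $\|\eta\|_{r,\omega}=\sup_t\|\eta_t\|_{r,\omega}$.

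**Lemma 2.** *Every habit satisfies $\|h\|_{R,\rho^4}\le1/(19\tau)$.*

*Proof:* Let $\Delta_{s,t}$ map a bounded function $f$ of $\xi_t$ to the function $\mathbb E[f\mid\xi_s]-\mathbb Ef$. Then $\Delta_{s,t}\Delta_{t,t'}=\Delta_{s,t'}$. In the supremum norm, these operators have norm at most $2$, and at most $1/2$ when $t-s=\tau$. Hence $\|\Delta_{s,t}\|\le4\cdot2^{-(t-s)/\tau}$.

Put $e_t=\exp(u_tx_t)-1$ and $q=e^R-1\le1/(40\tau)$. Expand $M_t=\mathbb E\prod_{s\le t}(1+e_s)$ over subsets of slots. Across each gap between consecutive elements of a subset, write the conditional expectation as $\Delta$ plus the unconditional expectation. The unconditional expectations cut the subset into blocks, and each term factorizes over its blocks. A block $t_1<\dots<t_k$ contributes
$$\mathbb E\big[e_{t_1}\Delta_{t_1,t_2}e_{t_2}\cdots\Delta_{t_{k-1},t_k}e_{t_k}\big],$$
where each operator acts on everything to its right.

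Let $w_{s,t}$ be the sum over all blocks that start at $s$ and end at $t$. Splitting off the last block gives
$$M_t=M_{t-1}+\sum_{s\le t}w_{s,t}M_{s-1}.$$
In the norm $\|\cdot\|_{R,\rho^4}$ at slot $t$, we have $\|w_{t,t}\|\le q$. Summing over the interior points of a block gives
$$\|w_{t-n,t}\|\le4q^2(1+4q)^{n-1}2^{-n/(2\tau)}\qquad(n\ge1).$$

The ratios $m_t=M_t/M_{t-1}$ satisfy $m_t-1=\sum_sw_{s,t}\prod_{j=s}^{t-1}m_j^{-1}$. We show by induction that $\|m_t-1\|\le2q$. Every monomial of $w_{s,t}$ has age $t-s$. The age of a monomial in the product is therefore at most $t-s$ plus the ages of its factors from the $m_j^{-1}$, each measured at its own slot $j$. Since $(1+4q)/(1-2q)\le2^{1/(4\tau)}$, we obtain
$$\|m_t-1\|\le q+4q^2\sum_{n\ge1}2^{-n/(4\tau)}\le q+24\tau q^2\le2q .$$
Finally, $\|h_t\|\le\|\log m_t\|\le2q/(1-2q)\le1/(19\tau)$. ■

### B. Initial setup

Lemma 2 bounds the sensitivity of the whole cumulant array, so the Laplace mechanism applies. Draw an array $\tilde\eta$ with independent entries. In each phase, the entry for pattern $\alpha$ has law
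$$Lap\Big(\frac d{\epsilon\tau}R^{-|\alpha|}\rho^{-4\ell(\alpha)}\Big).$$

**Lemma 3.** *For any two habits, $h+\tilde\eta$ and $h'+\tilde\eta$ are $(\epsilon/4,0)$-close. With probability at least $1-\delta/16$,*
$$\|\tilde\eta\|_{2\nu,\rho^3}\le\Lambda\lambda. \tag{1}$$

*Proof:* By Lemma 2, the privacy loss summed over the $d$ phases is at most $2\epsilon/19$.

In one phase, the norm equals $\frac d{\epsilon\tau}\sum_\alpha w_\alpha X_\alpha$. Here the $X_\alpha$ are standard exponential variables, and $w_\alpha=\beta^{|\alpha|}\rho^{-\ell(\alpha)}$ with $\beta=1/(30\tau)$. Grouping the patterns by age,
$$w:=\sum_\alpha w_\alpha=\sum_{\ell\ge0}\beta^2(1-\beta)^{-\ell-1}\rho^{-\ell}=\frac{\beta^2}{1-\beta-1/\rho}\le\frac1{40\tau}.$$
Jensen's inequality gives $\mathbb E\exp\big(\sum_\alpha w_\alpha X_\alpha/(2w)\big)\le2$. So the sum exceeds $2w\ln(32d/\delta)$ with probability at most $\delta/(16d)$. A union bound over the phases proves (1). ■

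A *habit mask* $\eta$ equals $\tilde\eta$ if (1) holds, and equals $0$ otherwise. An *offset* $o$ is a $d$-periodic sequence whose $d$ values are independent $Lap(4d/\epsilon)$ variables. For any two habits, $\mu+o$ and $\mu'+o$ are $(\epsilon/4,0)$-close. Masks and offsets are drawn once and kept secret.

We want noise with density $\exp(\sum_t\eta_t)\star F_r$. The difficulty is to prove that this function is positive, because the norm of the exponent grows with the horizon. The next lemma does so. It also allows a second family of variables $a$, which we need for fault tolerance.

**Lemma 4.** *Let $r>0$, $\omega\ge\rho^{1/6}$ and $0<\theta\le1$. Let $A_t(a,b)$ be real series in the variables of slots $1,\dots,t$, without constant terms, such that $\|A_t\|_{(\nu,r),\omega^3}\le\theta\lambda$. Put*
$$P_t(a;z)=\exp(A_1+\dots+A_t)\star F_r(z),\qquad P_0=1,$$
*where only the variables $b$ act as derivatives. Then $P_t=P_{t-1}F_r(z_t)\exp(K_t)$ for real series $K_t(a;z)$ that satisfy, for every $z$,*
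$$\|K_t\|_{\nu,\omega}\le2\theta\lambda,\qquad \Big\|K_t-\frac{A_t\star F_r}{F_r}\Big\|_{\nu,\omega}\le2\theta^2\lambda. \tag{2}$$

*Proof:* Replace each $A_t$ by $vA_t$, where $v$ is a new variable with radius $1/\theta$ and no age. Then $\|e^{vA_t}-1\|\le c:=e^\lambda-1$ at age weight $\omega^3$. Our parameters give $(1+c)/(1-c)\le\omega$.

Write $\|\cdot\|_t$ for the norm of a series in $(v,a)$ at slot $t$, with age weight $\omega$. We prove by induction that $P_t$ is invertible and that
$$\|\partial^\gamma P_t/P_t\|_t\le r^{|\gamma|}\omega^{2\ell(\gamma)+1}\qquad(\gamma\ne0). \tag{3}$$

Let $Q=P_{t-1}F_r(z_t)$. Passing from slot $t-1$ to slot $t$ raises the age of every earlier variable by one, so $\|\cdot\|_t\le\omega\|\cdot\|_{t-1}$. The induction hypothesis and Lemma 1 then give
$$\|\partial^\gamma Q/Q\|_t\le r^{|\gamma|}\omega^{2\ell(\gamma)}\qquad\text{for all }\gamma .$$

Now $P_t=e^{vA_t}\star Q$. A monomial $v^ka^\alpha b^\beta$ contributes to $\partial^\gamma P_t/Q$ a term of norm at most
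$$\theta^{-k}\nu^{|\alpha|}r^{|\beta|}\omega^{\ell(\alpha)+2\ell(\beta)}\cdot r^{|\gamma|}\omega^{2\ell(\gamma)}.$$
The first factor is at most the norm of the monomial at weight $\omega^3$. Summing over monomials,
$$\|P_t/Q-1\|_t\le c,\qquad\|\partial^\gamma P_t/Q\|_t\le(1+c)\,r^{|\gamma|}\omega^{2\ell(\gamma)}.$$
So $P_t$ is invertible with $\|Q/P_t\|_t\le1/(1-c)$, and (3) follows.

The series $K_t=\log(P_t/Q)$ has norm at most $-\ln(1-c)\le2\lambda$. It vanishes at $v=0$, and its coefficient of $v$ is $(A_t\star F_r)/F_r$. Setting $v=1$ multiplies the norm of its $v^k$ part by $\theta^k$. This gives (2). ■

In particular, $P_t(0;\cdot)$ is positive, and it is a probability density by (P1). Suppose also that every monomial of $A_t(0,b)$ contains $b_t$. Integrating out $z_t$ then returns $P_{t-1}(0;\cdot)$. In that case the densities define a process, and $z_t$ has conditional density
$$F_r(z_t)\exp K_t(0;z) \tag{4}$$
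given the past.

### C. Secure aggregation without fault tolerance

The setup draws a mask $\eta$ and an offset $o$, and sets $r=2\nu/\sqrt\Lambda$. By (1), $\|\eta\|_{r,\rho^3}\le\lambda$. Lemma 4, with $\omega=\rho$ and $\theta=1$, gives a process $W$ whose first $T$ values have density $\exp(\sum_{t\le T}\eta_t)\star F_r$ for every $T$. The noise is $Z_t=o_t+W_t$.

Encryption is addition of real numbers modulo $2N$. For each slot, the setup gives the meters pads $k_{i,t}$ that are uniform subject to $\sum_ik_{i,t}=Z_t$. Meter $i$ reports
$$c_{i,t}=x_{i,t}+k_{i,t}.$$
The aggregator adds the reports and outputs the point of $[0,N]$ nearest to the result on the circle. This last step at most doubles the error.

**Theorem 1.** *For any two habits, the infinite streams $x+Z$ and $x'+Z$ are $(\epsilon,\delta)$-close. For every $t$,*
$$\mathbb EZ_t^2=O\Big(\frac{d^2}{\epsilon^2}+\frac{\tau^4d}{\epsilon}\log\frac d\delta\Big).$$
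*Hence the protocol is $(\epsilon,\delta)$-habit private with $T=\infty$, and its MSE has this bound when no report is lost.*

*Proof:* The variance bound follows from (P3), since $r^{-2}=O(\tau^4\Lambda)$ and the coefficient of $u_t^2$ is at most $\lambda r^{-2}$.

Fix a finite horizon $T$ and condition on $\eta$ and $o$. By (P2), $x+Z$ has the density
$$\exp\Big(\sum_{t\le T}(h+\eta)_t\Big)\star F_r,\qquad\text{shifted by }\mu+o .$$
This depends on the habit only through $h+\eta$ and $\mu+o$.

Consider an ideal mechanism that computes $h+\tilde\eta$ and $\mu+o$ and then samples from this formula. If the formula does not define a density, it outputs a fixed value. Its outputs under two habits are $(\epsilon,0)$-close by post-processing. It agrees with the real mechanism unless (1) fails. The rule for exceptional events gives closeness for each finite $T$, and hence for $T=\infty$.

Finally, the pads of the meters other than $i$ are uniform and independent of $(x_i,Z)$. Given those pads and the other readings, the view is a function of $x_i+Z$. ■

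### D. Secure aggregation with fault tolerance

**Groups.** Divide the meters into $J=\lceil N/g\rceil$ groups of size at most $g=\lceil p^{-1/3}\rceil$. Write $s_{G,t}$ for the total of group $G$. The setup draws noise $Z_t$ for the overall total and noise $L_{G,t}$ for each group, as described below. Pads and reports are as in Sec. IV-C.

**Future ciphertexts.** For each group and slot, the aggregator receives in advance
$$\hat c_{G,t}=\sum_{i\in G}k_{i,t}-L_{G,t}.$$
Whenever all of $G$ reports, the aggregator can compute $\sum_{i\in G}c_{i,t}-\hat c_{G,t}=s_{G,t}+L_{G,t}$.

**Decryption.** Let $\mathcal B$ be the set of groups with a lost report in slot $t$. Let $t'\le d$ have the same phase as $t$. For each $G\in\mathcal B$, the aggregator replaces the sum of the group's reports by $\hat c_{G,t}+(s_{G,t'}+L_{G,t'})$. Adding over all groups gives
$$s_t+Z_t+\sum_{G\in\mathcal B}V_G,\qquad V_G=(s_{G,t'}-s_{G,t})+(L_{G,t'}-L_{G,t}). \tag{5}$$
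The result is mapped to $[0,N]$ as before.

**Noise generation.** Independent copies of the noise from Theorem 1 would not be private. The covariance between $x_{i,t}+Z_t$ and $x_{i,t}+L_{G,t}$ would reveal the variance of the household's readings. We must therefore couple $Z$ to every $L_G$. The coupling will cost about $N/g^2$ in MSE and the failures about $pNg$, which explains our choice of $g$.

Fix a finite horizon $T$ and a large absolute constant $C_0$. Put
$$\theta=g^{-1/2},\qquad r=\frac{\theta\nu}\Lambda,\qquad \zeta^{-2}=C_0\tau^2(J\theta^2+\Lambda+\ln T),\qquad r_0=\zeta\nu .$$

*Step 1.* Draw independent masks and offsets: $(\eta_0,o_0)$ for the total and $(\eta_G,o_G)$ for each group. Define
$$A_{G,t}(a,b)=\eta_{G,t}(a+b)-\eta_{G,t}(a).$$
Every monomial of $A_{G,t}$ contains a variable $b_s$. By convexity, $(\nu+r)^k-\nu^k\le(r/\nu)(2\nu)^k$. So (1) gives $\|A_{G,t}\|_{(\nu,r),\rho^3}\le\theta\lambda$. Let $P_{G,t}$ and $K_{G,t}$ be given by Lemma 4 with $\omega=\rho$.

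*Step 2.* Independently for each group, draw $l_G\in\mathbb R^T$ from the density $f_G=P_{G,T}(0;\cdot)$. Set $L_G=o_G+l_G$.

*Step 3.* Let $U_{G,s}$ be the coefficient of $a_s$ in $\sum_tK_{G,t}(a;l_G)$. Let $\chi_{G,t}(a)$ be the part of $K_{G,t}(a;l_G)$ of degree at least two. Then
$$P_{G,T}(a;l_G)=f_G(l_G)\exp\Big(\sum_sU_{G,s}a_s+\sum_t\chi_{G,t}(a)\Big). \tag{6}$$

*Step 4.* Put $B_t=\eta_{0,t}+\sum_G\chi_{G,t}$, and test whether
$$\|B_t\|_{r_0,\rho^{1/2}}\le\lambda\qquad\text{for all }t\le T. \tag{7}$$
If so, draw $W$ from $\exp(\sum_tB_t)\star F_{r_0}$. This is a density by Lemma 4, applied with a single family of variables and $\omega=\rho^{1/6}$. Otherwise set $W=0$. Finally, set
$$Z_t=o_{0,t}+\sum_GU_{G,t}+W_t .$$

**Theorem 2.** *For every finite horizon $T$, this proactive protocol is $(\epsilon,\delta)$-habit private, and its MSE is*
$$O\Big(\tau^6\big(\Lambda^2(1+p^{2/3}N)+\log T\big)\Big).$$

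The next two subsections prove the theorem.

### E. Privacy analysis

We first show that the other groups almost always guarantee the test (7), whatever happens in the target's group.

**Lemma 5.** *Fix a group $G$. With probability at least $1-\delta/8$ over $(\eta_H,l_H)_{H\ne G}$, the test (7) passes for all possible values of $\eta_0$, $\eta_G$ and $l_G$.*

*Proof:* Condition on the masks of the other groups. We bound the mean of $\sum_{H\ne G}\chi_{H,t}$ and then its fluctuation.

For $\gamma\ne0$, let $\phi_\gamma=\partial^\gamma F_r/F_r$, and let $j$ be the last slot occurring in $\gamma$. By (2) and (4), the conditional density of $l_{H,j}$ given the past is within a factor $1\pm3\theta\lambda$ of $F_r$. Since $\int F_r^{(k)}=0$ for $k\ge1$, it follows that
$$|\mathbb E\phi_\gamma(l_H)|\le3\theta\lambda\,r^{|\gamma|}.$$
Every monomial of $A_{H,t}$ contains a derivative. So the second bound in (2) gives
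$$\|\mathbb EK_{H,t}\|_{\nu,\rho}\le2\theta^2\lambda+3\theta^2\lambda^2\le3\theta^2\lambda .$$
In the norm of (7), the mean of $\sum_{H\ne G}\chi_{H,t}$ is therefore at most $3J\theta^2\lambda\zeta^2$.

By (2), the coefficient of $a^\alpha$ in $\chi_{H,t}$ is at most $2\theta\lambda\nu^{-|\alpha|}\rho^{-\ell(\alpha)}$ in absolute value. The norm of the centered sum can thus be written as
$$2\theta\lambda\sqrt J\sum_{|\alpha|\ge2}w_\alpha|Y_\alpha|,\qquad w_\alpha=\zeta^{|\alpha|}\rho^{-\ell(\alpha)/2}.$$
The groups are independent, so Hoeffding's lemma gives $\mathbb Ee^{u|Y_\alpha|}\le2e^{u^2/2}$ for all $u>0$.

For large $C_0$ we have $\zeta\le1/(50\tau)$. Hence
$$w:=\sum_\alpha w_\alpha\le\sum_{\ell\ge0}\zeta^2(\ell+1)(1-\zeta)^{-\ell-1}\rho^{-\ell/2}=O(\tau^2\zeta^2).$$
By Jensen's and Markov's inequalities, $\sum_\alpha w_\alpha|Y_\alpha|>uw$ has probability at most $2e^{-u^2/2}$. Take $u^2=2\ln(16T/\delta)$ and a union bound over $t$.

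The series $\eta_{0,t}$ and $\chi_{G,t}$ always have norms at most $\Lambda\lambda\zeta^2$ and $2\lambda\zeta^2$. So, with the claimed probability, every $B_t$ has norm at most
$$\lambda\zeta^2\Big(\Lambda+2+3J\theta^2+O\big(\tau^2\sqrt{J\theta^2\ln(16T/\delta)}\big)\Big).$$
This is at most $\lambda$ when $C_0$ is large enough. ■

Now fix a target meter $i$ in group $G$. The pads of the other meters are uniform and independent of the noise and of $x_i$. Moreover,
$$\hat c_{G,t}=(x_{i,t}+Z_t)-(x_{i,t}+L_{G,t})-\sum_{j\notin G}k_{j,t}.$$
The view is therefore a post-processing of $x_i+Z$, $x_i+L_G$ and $(L_H)_{H\ne G}$.

Give the adversary $(\eta_H,o_H,l_H)_{H\ne G}$, whose law does not depend on the habit. Condition on values for which Lemma 5 applies, and on the remaining masks and offsets. Let
$$\Psi(a)=\sum_{H\ne G}\Big(\sum_sU_{H,s}a_s+\sum_t\chi_{H,t}(a)\Big),$$
which is now a fixed series.

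The test passes for every $l_G$. By (P2), a shift by a fixed vector $U$ multiplies the series by $e^{U\cdot a}$. So (6) shows that $(Z-o_0,\,L_G-o_G)$ has the joint density
$$\exp\Big(\Psi(a)+\sum_t\big[\eta_{0,t}(a)+\eta_{G,t}(a+b)-\eta_{G,t}(a)\big]\Big)\star(F_{r_0}\otimes F_r). \tag{8}$$
Here $a$ acts on the first vector and $b$ on the second.

Adding the centered readings $x_i-\mu$ to both vectors adds $\sum_th_t(a+b)$ to the exponent, again by (P2). We have
$$h_t(a+b)=h_t(a)+\big[h_t(a+b)-h_t(a)\big].$$
The effect is exactly to replace $(\eta_0,\eta_G)$ in (8) by $(\eta_0+h,\eta_G+h)$. Thus the conditional law of the view depends on the habit only through
$$\eta_0+h,\qquad\eta_G+h,\qquad o_0+\mu,\qquad o_G+\mu .$$

With $\tilde\eta$ in place of $\eta$, each of these four releases costs $\epsilon/4$. The exceptional events have total probability at most $\delta/16+\delta/16+\delta/8=\delta/4$. Comparison with the ideal mechanism, as in Theorem 1, proves habit privacy.

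### F. Error analysis

We bound the terms of (5). Every nonconstant monomial of $\exp(\sum_tA_{G,t})$ contains a derivative, so $\int P_{G,T}(a;l)\,dl=1$. Comparing coefficients of $a_s$ in (6) gives $\mathbb EU_{G,s}=0$. By (2),
$$|U_{G,s}|\le2\theta\lambda\nu^{-1}\sum_{n\ge0}\rho^{-n}=O(\theta/\nu).$$
Independence of the groups then gives $\mathbb E(\sum_GU_{G,s})^2=O(\tau^4J\theta^2)$.

When (7) holds, the coefficient of $a_s^2$ in $\sum_tB_t$ is at most $\lambda r_0^{-2}\sum_n\rho^{-n/2}=O(r_0^{-2})$. So $\mathbb EW_s^2=O(r_0^{-2})$ by (P3). Since $J\theta^2\le p^{2/3}N+1$, we obtain
$$\mathbb EZ_t^2=O\big(\Lambda^2+\tau^6(p^{2/3}N+\Lambda+\log T)\big).$$

The offsets cancel in $V_G$. By periodicity and (P3), $V_G$ has mean zero and variance $O(g+r^{-2})=O(\tau^4\Lambda^2g)$. The $V_G$ are independent of each other and of $\mathcal B$, and $\mathbb E|\mathcal B|\le pN$. Therefore
$$\mathbb E\Big(\sum_{G\in\mathcal B}V_G\Big)^2=O(\tau^4\Lambda^2g\,pN)=O(\tau^4\Lambda^2p^{2/3}N).$$
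This completes the proof of Theorem 2. ■

The per-slot guarantee of [17] can be kept as well. Add independent $Lap(2/\epsilon)$ noise to every $Z_t$ and $L_{G,t}$ after Step 4. Habit privacy survives by post-processing. Each single reading of an arbitrary stream gains $\epsilon$-DP, and the bound on the MSE grows by $O((1+pN)/\epsilon^2)$.

## V. Lower Bounds

### A. The noise needed without failures

For $d=\tau=1$ and small $\epsilon,\delta$, the variance in Theorem 1 has the optimal order.

**Theorem 3.** *Let $\epsilon\le1/4$ and $\delta\le\epsilon^2/16$. Let $Z$ be any process independent of the readings. Suppose the infinite streams $x+Z$ and $x'+Z$ are $(\epsilon,\delta)$-close for any two i.i.d. habits. Then*
$$\sigma^2:=\sup_t\mathbb EZ_t^2=\Omega\Big(\frac1{\epsilon^2}+\frac1\epsilon\log\frac1\delta\Big).$$

*Proof:* Assume $\sigma<\infty$. The constant habits $0$ and $1$ show that $Z_1$ and $Z_1+1$ are within total variation $2\epsilon$. For $k=\lfloor1/(4\epsilon)\rfloor$, the variables $Z_1$ and $Z_1+k$ are then within $1/2$. By Chebyshev's inequality, their distance is at least $1-8\sigma^2/k^2$. Hence $\sigma^2\ge k^2/16$.

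Next, compare the constant habit $1/2$ with fair $0/1$ readings, using the statistic $\frac1T\sum_t(x_t+Z_t-\frac12)^2$. In the first case it equals $S=\frac1T\sum_tZ_t^2$. In the second it equals $S+\frac14$ plus a term of second moment at most $\sigma^2/T$. For large $T$, the distribution function $H$ of $S$ therefore satisfies
$$H(v)\le e^\epsilon H(v-1/8)+2\delta\qquad\text{for all }v.$$
Since $H$ vanishes below zero, iteration gives $H(m/8)\le2\delta e^{(m+1)\epsilon}/\epsilon$ for integers $m\ge0$. For $m=\lceil16\sigma^2\rceil$, Markov's inequality gives $H(m/8)\ge1/2$. Thus $e^{(m+1)\epsilon}\ge\epsilon/(4\delta)\ge\delta^{-1/2}$, and so $16\sigma^2+2\ge\ln(1/\delta)/(2\epsilon)$. The two bounds together prove the claim. ■

### B. The price of proactive fault tolerance

**Theorem 4.** *Let $\delta\le p^{1/3}/5$ and $T\ge d+Np^{-1/3}$. Every $(\epsilon,\delta)$-habit private proactive protocol has MSE at least $p^{2/3}N/4000$. This holds even if privacy and accuracy are required only for i.i.d. habits.*

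*Proof:* The adversary will simulate failures, measure how each report moves the output, and correlate this with the output itself. We may assume that $T$ is finite.

*The habits.* Make each household *idle* or *active* by an independent fair coin. Idle households always read $1/2$. Active households read independent fair bits. Put $X_{j,t}=2x_{j,t}-1$, $S_t=\sum_jX_{j,t}$ and $Y_t=2y_t-N$.

Let $\kappa=p^{-1/3}$ and $c=10^{-3}$. Suppose, for a contradiction, that
$$\mathbb E(Y_t-S_t)^2\le\sigma^2:=cN/\kappa^2\qquad\text{for all }t>d.$$
Write $\langle\cdot\rangle$ for the average over the $n=T-d\ge N\kappa$ slots after the first period.

*Simulated failures.* The view determines $Y_t$ under every pattern of losses. Let $\bar Y_t$ be its average over the random pattern, and put $e_t=\bar Y_t-S_t$. Let $D_{j,t}$ be its average given that report $(j,t)$ is delivered, minus its average given that this report is lost. We treat $X_t$ and $D_t$ as vectors in $\mathbb R^N$.

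The loss indicators are independent. By Bessel's inequality, $p(1-p)|D_t|^2$ is at most the variance of $Y_t$ over the pattern. With $\Gamma=\langle DD^{\mathsf T}\rangle$, this and Jensen's inequality give
$$\mathbb E\operatorname{tr}\Gamma\le2\sigma^2/p=2cN\kappa,\qquad\mathbb E\langle e^2\rangle\le\sigma^2. \tag{9}$$
If report $(j,t)$ is lost, $Y_t$ does not depend on the fresh sign of $X_{j,t}$. Since $\mathbb ES_t^2=N/2$, it follows that
$$\mathbb E[X_t\cdot D_t]=\frac{\mathbb E[S_tY_t]}{1-p}\ge\frac N2-\sigma\sqrt{\frac N2}\ge\frac N4. \tag{10}$$

*Removing the large directions.* Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues at most $\kappa^2$, and put $\tilde D_t=\Pi D_t$. The projection $I-\Pi$ has rank $k\le\operatorname{tr}\Gamma/\kappa^2$.

Let $\Phi$ be the Frobenius norm of the off-diagonal part of $\langle XX^{\mathsf T}\rangle$. Then $\mathbb E\Phi^2\le N^2/n$. The diagonal entries are at most $1$, so
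$$\langle|(I-\Pi)X|^2\rangle\le k+\sqrt k\,\Phi\le2k+\Phi^2 .$$
The Cauchy–Schwarz inequality and (9) give
$$\mathbb E\big|\langle X\cdot(I-\Pi)D\rangle\big|\le\frac{\sqrt2}{\kappa}\mathbb E\operatorname{tr}\Gamma+\sqrt{\mathbb E\Phi^2\;\mathbb E\operatorname{tr}\Gamma}\le(3c+\sqrt{2c})N\le\frac N{20}.$$
Put $\alpha_j=\langle X_j\tilde D_j\rangle$ and $\beta_j=\langle e\tilde D_j\rangle$. By (10),
$$\sum_j\mathbb E|\alpha_j|\ge N/5. \tag{11}$$

The matrix $\langle\tilde D\tilde D^{\mathsf T}\rangle$ has operator norm at most $\kappa^2$. Hence $|\alpha_j|\le\kappa$ and $\sum_j\beta_j^2\le\kappa^2\langle e^2\rangle$. By (9),
$$\sum_j\mathbb E|\beta_j|\le\sqrt N\,\kappa\sigma=\sqrt c\,N. \tag{12}$$

*The test.* From the view and the other households' readings, the adversary computes
$$\psi_j=\Big\langle\Big(\bar Y-\sum_{i\ne j}X_i\Big)\tilde D_j\Big\rangle=\alpha_j+\beta_j .$$
If $j$ is idle, then $\alpha_j=0$. Habit privacy, applied to the bounded function $\min(|\psi_j|,\kappa)$, gives
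$$\mathbb E\big[\min(|\psi_j|,\kappa)\mid j\text{ active}\big]\le\exp(\epsilon)\,\mathbb E\big[|\beta_j|\mid j\text{ idle}\big]+\delta\kappa .$$
We also have $|\alpha_j|\le\min(|\psi_j|,\kappa)+|\beta_j|$. Averaging over the two states of $j$ yields
$$\mathbb E|\alpha_j|\le\exp(\epsilon)\,\mathbb E|\beta_j|+\delta\kappa/2 .$$
Summing over $j$ and using (12), we get $\sum_j\mathbb E|\alpha_j|\le0.09N+0.1N$. This contradicts (11). ■

Theorems 2 and 4 together give the cube-root law.

**Corollary 1.** *Fix $d$, $\tau$ and $\epsilon\le1$. Let $p\le1/2$, $\delta\le p^{1/3}/5$ and $d+Np^{-1/3}\le T\le\exp(p^{2/3}N)$. The optimal RMSE of an $(\epsilon,\delta)$-habit private proactive protocol is*
$$\Omega\big(p^{1/3}\sqrt N\big)\qquad\text{and}\qquad O\big(p^{1/3}\sqrt N\,\log(1/\delta)\big),$$
*where the second constant depends on $d$, $\tau$ and $\epsilon$.*

## VI. Conclusion

We have shown that an aggregator can follow the total load indefinitely, with bounded MSE, while every periodic hidden Markov habit remains differentially private. Proactive fault tolerance has a larger price for this guarantee than for per-slot privacy. Over the range of Corollary 1, the optimal RMSE scales with the cube root of the failure probability, and future ciphertexts on groups of about $p^{-1/3}$ meters attain it up to a logarithmic factor.

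These results are information-theoretic. The online work is one modular addition per meter and slot, but the setup samples real numbers from densities given by infinite series, and we have not bounded its cost. Our constants and powers of $\tau$ are too large for direct deployment. Habits that drift over time fall outside Definition 2. It remains open whether the $\log T$ term in Theorem 2 can be removed.
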